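# ONPO: Optimal Normalization Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient methods for language models often divide the advantage by a function of the question's success rate. Beta Normalization Policy Optimization (BNPO) chooses this function to minimize gradient variance. However, its optimality theorem compares only Beta normalizers, requires binary rewards with known, Beta-distributed success rates, and replaces the variance by an approximation. We remove these restrictions. For general policies, rewards and difficulty distributions, the exact variance has a unique minimizer among all normalizers, and this minimizer solves a pointwise cubic equation. We then determine how accurately it can be learned. From $n$ questions with $m$ binary-reward outputs each, a convex program, ONPO, attains the minimum variance up to $O(m^{1/6}n^{-1/3})$, assuming bounded scores and a bounded ratio of conditional moments. A lower bound shows that this rate is minimax optimal, with no logarithmic gap, for large $m$ and $3\sqrt m\le n\le e^{m/16}$. For general bounded gradients and $M$ difficulty levels, the minimax rate is $(M/n)^{1/3}$.

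## 1 Introduction

Reinforcement learning with verifiable rewards is a standard way to train reasoning models. Critic-free methods such as REINFORCE with baseline (Kool et al., 2019) and GRPO (Shao et al., 2024) subtract a mean reward from each reward. They differ in how they then scale the result.

Xiao et al. (2025) proposed choosing the scale to minimize gradient variance. Their method, BNPO, divides by a Beta density evaluated at the success rate. Their main theorem states that, if success rates follow $\mathrm{Beta}(a,b)$, the best Beta normalizer is $\mathrm{Beta}(1+a/3,1+b/3)$.

They name two limitations of this theorem: it treats the score norm as uncorrelated with the advantage, and it covers only binary rewards. There are two further gaps. Neither the success rates nor the best normalizer need belong to the Beta family. Moreover, a training algorithm sees only finitely many questions and outputs, so it knows neither the success rates nor their distribution.

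We address all four points, keeping BNPO's criterion of minimum variance among normalizers of unit mass. Our contributions are:

- We characterize the minimizer of the exact variance over all normalizers, and give an identity for the excess variance of any other normalizer (Theorem 1). The BNPO theorem is a special case.
- We bound the cost of BNPO's approximations, with a sharp constant for the cost of ignoring the mean gradient (Theorem 2).
- We propose ONPO, which learns the normalizer from sampled groups, and prove matching upper and lower bounds on the excess variance (Theorem 3). This is our main result.

## 2 Background

### 2.1 Policy Optimization

Let $q\sim\rho$ be a question and $o\sim\pi_\theta(\cdot|q)$ an output with reward $R$ and score $S=\nabla_\theta\log\pi_\theta(o|q)$. Write $p(q)=\mathbb E[R|q]$.

We consider an unnormalized gradient $X$ with $0<\mathbb E\|X\|^2<\infty$ and a difficulty statistic $Z$. The law of $Z$ has a density $f_D$ with respect to a reference probability measure $\nu$. A *normalizer* is any probability density $f$ with respect to $\nu$. Its estimator and variance are

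$$g_f=\frac{X}{f(Z)},\qquad V(f)=\mathrm{Var}(g_f)=\mathbb E\|g_f-\mathbb Eg_f\|^2 .$$

We set $0/0=0$, and $V(f)=\infty$ if $g_f$ is not square integrable. Three models are of interest.

- **Oracle model.** Here $R\in[0,1]$, $X=S(R-p(q))$, $Z=p(q)$, and $\nu$ is Lebesgue measure on $[0,1]$.
- **Finite model.** Here $X$ is arbitrary, $Z\in\{1,\dots,M\}$, and $\nu$ is uniform. For example, $Z$ may be a binned mean of continuous rewards.
- **Group model.** Each question has $m\ge2$ independent outputs with binary rewards. The statistic $Z$ is the number of successes, $\nu$ is uniform on $\{0,\dots,m\}$, and $X=\frac1m\sum_jS_j(R_j-Z/m)$. This is the form used in training.

Define

$$\mu(z)=\mathbb E[X|Z=z],\qquad s(z)=\mathbb E[\|X\|^2|Z=z],\qquad \kappa=\mathbb E\frac{\|\mu(Z)\|^2}{s(Z)}\le1 .$$

We assume $\kappa<1$ throughout. This can fail only if $X$ is a deterministic function of $Z$. It always holds in the group model, where $s(0)=s(m)=0$.

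### 2.2 Beta Normalization

Xiao et al. (2025, Theorem 1) work in the oracle model with binary rewards, $f_D=\mathrm{Beta}(a,b)$ and $f=\mathrm{Beta}(\alpha,\beta)$. Their proof sets the mean of $g_f$ to zero and factors its second moment. In our notation, these steps correspond to

$$\mu(p)=0,\qquad s(p)\propto p(1-p).\tag{1}$$

They conclude that the variance is finite exactly when $\alpha<\frac{a+3}2$ and $\beta<\frac{b+3}2$, and is smallest at $(\alpha,\beta)=(1+\frac a3,1+\frac b3)$.

## 3 Optimal Normalization Policy Optimization

We first identify the optimal normalizer and compare it with BNPO. We then show how to learn it. All proofs are in Appendix A.2.

**The optimal normalizer.** Write $\chi^2(f'\|f)=\int (f'-f)^2/f\,d\nu$.

**Theorem 1.** *The variance $V(f)$ is finite if and only if $\int f_Ds/f^2\,d\nu<\infty$. It has a $\nu$-almost everywhere unique minimizer $f^*$. Let $V^*=V(f^*)$ and $G=\mathbb Eg_{f^*}$. Then $V^*>0$, and $f^*$ vanishes where $f_Ds=0$. At almost every other $z$, $f^*(z)$ is the unique positive root $y$ of*

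$$V^*y^3+f_D(z)\langle\mu(z),G\rangle\,y=f_D(z)s(z).\tag{2}$$

*Every normalizer of finite variance satisfies*

$$V(f)=V^*+\mathrm{Var}(g_f-g_{f^*})+2V^*\chi^2(f^*\|f).\tag{3}$$

**BNPO as a special case.** If $\mu=0$, then (2) gives the cube-root rule $f^*\propto(f_Ds)^{1/3}$. Under (1) with $f_D=\mathrm{Beta}(a,b)$, this is $f^*\propto p^{a/3}(1-p)^{b/3}$. For Beta normalizers, the finiteness condition reduces to the one in Section 2.2. We thus recover the BNPO theorem, now with global optimality among all densities.

**The cost of approximation.** When (1) holds only approximately, the loss is of second order in the error.

**Theorem 2.** *Suppose that a normalizer $f_0$ satisfies $l_1f_0^3\le f_Ds\le l_2f_0^3$, where $0<l_1\le l_2$. Put $\Lambda=l_2/(l_1(1-\kappa))$. Then*

$$V(f_0)\le\Big(1+\frac{(\Lambda-1)^2}{4\Lambda}\Big)V^* .$$

*For the cube-root rule, the factor is $1+\frac{\kappa^2}{4(1-\kappa)}$. This factor is best possible for every $\kappa\in[0,1)$, even in the oracle model with binary rewards.*

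For BNPO with Beta-distributed success rates, $l_2/l_1$ can be taken to be the ratio of the supremum to the infimum of $s(p)/(p(1-p))$.

**Learning the normalizer.** Now suppose that we observe only $n$ independent copies of $(X,Z)$, in the finite or group model. We factor $X=e_ZD$ and place the cells $k=1,\dots,M$ at positions $x_1<\dots<x_M$, as follows.

| | Finite model | Group model |
|---|---|---|
| Cells | $1,\dots,M$ | $1,\dots,M=m-1$ |
| $e_k$ | $1$ | $2\frac km(1-\frac km)$ |
| $D$ | $X$ | $\frac12(\bar S_1-\bar S_0)$ |
| $x_{k+1}-x_k$ | $1$ | $d_k^{-1/2}$, where $d_k=\min(k,m-k)$ |
| $L$ | $M$ | $3\sqrt m$ |

Here $\bar S_1$ and $\bar S_0$ are the average scores of the correct and incorrect outputs. We set $D=0$ for groups with $Z\in\{0,m\}$. In both models, $x_M-x_1\le L$.

Put $u_k=e_k/f(k)$ and $v_k=e_k\nu(\{k\})$. Then $g_f=u_ZD$, and the mass of $f$ on these cells is $\Gamma(u)=\sum_kv_k/u_k$. Let $W=(n/L)^{1/3}$, and let $\mathbb E_n$ denote the sample average. Define

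$$\hat\Psi(u)=\mathbb E_n\|u_ZD\|^2-\|\mathbb E_n[u_ZD]\|^2,\qquad \hat Q(u)=\mathbb E_n[u_Z^3\|D\|^2],$$

$$A(u)=\frac1W\max\Big\{\max_ku_k,\ \max_k\frac{|u_{k+1}-u_k|}{x_{k+1}-x_k}\Big\}.$$

ONPO solves the convex program

$$\hat u\in\arg\min_{u>0,\ \Gamma(u)\le1}\ \hat\Psi(u)+\frac{\hat Q(u)+A(u)^3}{W}\tag{4}$$

and sets $\hat f(k)=e_k/\hat u_k$, with $\hat f(0)=\hat f(m)=0$ in the group model. A minimizer exists because the feasible set is closed and the objective is continuous and coercive. Scaling $u$ down decreases the objective, so $\Gamma(\hat u)=1$ and $\hat f$ is a normalizer.

**The minimax rate.** Fix $h\ge0$ and consider the condition

$$\|\mathbb E[D|Z]\|\le h\,\mathbb E[\|D\|^2|Z].\tag{5}$$

It holds, for example, if each nonzero conditional second moment is at least $h^{-2}$. Let $\mathcal F_M(h)$ be the class of finite models with $\|X\|\le1$ that satisfy (5). Let $\mathcal G_m(h)$ be the class of group models with $\|S\|\le1$ that satisfy (5). Neither class imposes a parametric form or smoothness on the distribution of success rates. For a class $\mathcal P$, define

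$$\mathcal R_n(\mathcal P)=\inf_{\hat f}\ \sup_{\mathcal P}\ \big(\mathbb EV(\hat f)-V^*\big),$$

where the infimum is over all rules that map $n$ observations to a normalizer.

**Theorem 3.** *There are absolute constants $C,m_0$, and a constant $C_h$ depending only on $h$, such that the following hold.*

*(a) For $n\ge M\ge2$,*

$$C^{-1}(M/n)^{1/3}\le\mathcal R_n(\mathcal F_M(h))\le C_h(M/n)^{1/3}.$$

*(b) For $m\ge2$ and $n\ge3\sqrt m$,*

$$\mathcal R_n(\mathcal G_m(h))\le C_h\,m^{1/6}n^{-1/3}.$$

*If also $m\ge m_0$ and $n\le e^{m/16}$, then*

$$\mathcal R_n(\mathcal G_m(h))\ge C^{-1}m^{1/6}n^{-1/3}.$$

*ONPO attains both upper bounds without knowing $h$. The lower bounds hold even if the learner is told the true success rate of every sampled question.*

The constants do not depend on the number of policy parameters. The benchmark $V^*$ is at most the variance of REINFORCE with baseline, of GRPO and of every Beta normalizer, each rescaled to unit mass.

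**The interpretation of the rate.** A sample can miss a difficulty level of probability $1/n$. The cube-root rule still gives that level a weight proportional to $n^{-1/3}$, which explains the exponent. In the finite model, order $M$ such levels can vary independently. In the group model, one question spreads its success count over about $\sqrt m$ cells, so only order $\sqrt m$ levels can vary independently. A normalizer with $m-1$ values can therefore be learned from far fewer than $m$ questions.

## 4 Related Work

Variance-minimizing baselines are classical (Greensmith et al., 2004). For language models, Zhou et al. (2026) analyze the finite-sample error of GRPO as a U-statistic, and Wang et al. (2026) jointly optimize a baseline and a state-resampling distribution. The closest work to ours is BNPO (Xiao et al., 2025), from which we take the optimization problem.

Other work chooses question weights by different criteria. Davis and Recht (2025) identify the objectives that such weights induce. Heckel et al. (2026) optimize the time to reach a target accuracy, and also use the factorization of $X$ through $\bar S_1-\bar S_0$. Sun et al. (2026) derive weights from a utility of the success-rate distribution. We know of no earlier minimax rate for learning the variance-minimizing normalizer.

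Several of our tools come from other areas. The cube-root rule for $\mu=0$ is the same optimization as the optimal point density in quantization (Panter and Dite, 1951). Theorem 2 follows the familiar use of Kantorovich's inequality to bound least-squares efficiency. Absorbing an empirical process into a negative term is in the spirit of Liang et al. (2015). Our lower bounds use Assouad's method (Tsybakov, 2009). Cube-root rates also occur in the different problem of adaptive stratified sampling (Carpentier and Munos, 2012).

## 5 Examples

### 5.1 Setting

A *logistic question* is a pair $(p,\xi)$ with $o\in\{0,1\}$, $R=o$ and $\pi_\theta(1|q)=\mathrm{sigmoid}(\mathrm{logit}\,p+\xi\theta)$. At $\theta=0$, the score is $S=\xi(R-p)$. In the oracle model,

$$\mu(p)=p(1-p)\,\mathbb E[\xi|p],\qquad s(p)=p(1-p)\big(1-3p(1-p)\big)\,\mathbb E[\xi^2|p].\tag{6}$$

In the group model, $X=\xi\frac Zm(1-\frac Zm)$. Below, $\pm$ denotes an independent fair sign.

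### 5.2 The BNPO Choice Can Have Infinite Variance

Let $p\sim\mathrm{Beta}(a,b)$ and $\xi=\pm p^{-(3+a)/6}$. Then $s(p)\asymp(1-p)p^{-a/3}$. Both $\mathbb ES^2$ and the variance for $f\equiv1$ are finite. For the BNPO normalizer, however, $f_Ds/f^2\asymp1/p$ near zero, so its variance is infinite. Binary rewards and Beta-distributed success rates therefore do not suffice for approximate optimality.

### 5.3 Every Beta Normalizer Can Be Far from Optimal

Let $\xi=\pm1$, and let $p$ be uniform on $[\frac14,\frac14+\varepsilon]\cup[\frac34-\varepsilon,\frac34]$, with $\varepsilon\le\frac18$. Taking $f=f_D$ gives $V^*\le4\varepsilon^2$.

A Beta density is monotone, unimodal or U-shaped. If it exceeded $4$ at a point of each interval, it would exceed $4$ on an interval of length at least $\frac14$, which is impossible. Since $s\ge\frac1{16}$ on $[\frac14,\frac34]$, every Beta normalizer has variance at least $\frac1{512}$.

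## 6 Conclusion

We solved BNPO's variance minimization problem without its distributional assumptions or its approximation of the variance. We also showed that one convex program learns the solution at the minimax rate. That rate is $(M/n)^{1/3}$ for $M$ general difficulty levels and $m^{1/6}n^{-1/3}$ for groups of $m$ binary rewards, in the ranges stated in Theorem 3.

## Limitations

As in BNPO, unit mass fixes the scale of the normalizer, and changing the normalizer also changes the mean update. Our results concern variance and do not imply higher final accuracy. The quantity $V(\hat f)$ is the variance on fresh questions under the same policy, conditional on $\hat f$.

We do not prove the group lower bound for small $m$ or for $n>e^{m/16}$. The constants are not optimized, ONPO requires per-question gradients, and we report no training experiments.

## A Appendix

### A.1 Algorithm

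**Algorithm 1: one ONPO step.**

1. Sample $n$ questions and their outputs from the current policy, and compute $(Z_i,D_i)$.
2. Solve (4). The data enter only through the $Z_i$ and the Gram matrix of the $D_i$.
3. Sample a fresh batch from the same policy.
4. Update the policy with the batch average of $\hat u_ZD$. In the group model, this uses the advantages $(R_j-Z/m)/\hat f(Z)$.

### A.2 Proof

### Proof of Theorem 1

#### 1. Variance Expression

The finiteness claim follows from $\mathbb E\|g_f\|^2=\int f_Ds/f^2\,d\nu$. Let $\mathcal A=\{f_Ds>0\}$ and $\mathcal H=L^2(\mathcal A,f_Ds\,d\nu)$. For $w\in\mathcal H$, put $\mathcal V(w)=\mathrm{Var}(w(Z)X)$. Cauchy–Schwarz gives $\|\mathbb E[w(Z)\mu(Z)]\|^2\le\kappa\|w\|_{\mathcal H}^2$, so

$$(1-\kappa)\|w\|_{\mathcal H}^2\le\mathcal V(w)\le\|w\|_{\mathcal H}^2.\tag{7}$$

Thus $\sqrt{\mathcal V}$ is an equivalent Hilbert norm.

#### 2. Existence and Uniqueness

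The set $\mathcal C=\{w\in\mathcal H:w>0,\ \int_{\mathcal A}d\nu/w\le1\}$ is convex and contains $1$. It is closed, by Fatou's lemma along an almost everywhere convergent subsequence. Hence $\mathcal V$ has a unique minimizer $w^*$ on $\mathcal C$, and $\mathcal V(w^*)>0$. By scaling, $\int_{\mathcal A}d\nu/w^*=1$.

Every normalizer of finite variance has $1/f\in\mathcal C$. The unique optimal normalizer is therefore $f^*=1/w^*$ on $\mathcal A$ and zero elsewhere.

#### 3. Optimal Normalizer

The function $w^*$ minimizes the scale-invariant quantity $\mathcal V(w)(\int_{\mathcal A}d\nu/w)^2$. Differentiate along $w^*(1+\varepsilon\phi)$ for bounded $\phi$. With $Y=g_{f^*}$, this gives

$$\mathbb E[\langle Y,Y-G\rangle\phi(Z)]=V^*\int f^*\phi\,d\nu.\tag{8}$$

Hence $f_D(sw^*-\langle\mu,G\rangle)=V^*f^{*2}$ on $\mathcal A$, which is (2). After division by $y>0$, the left side of (2) increases and the right side decreases, so the positive root is unique.

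#### 4. Excess Variance

If $V(f)<\infty$, then

$$\mathbb E\langle Y-G,g_f\rangle=\int_{\mathcal A}\frac{f_D(sw^*-\langle\mu,G\rangle)}f\,d\nu=V^*\big(1+\chi^2(f^*\|f)\big).$$

Substituting into $\mathrm{Var}(g_f-Y)=V(f)+V^*-2\,\mathbb E\langle Y-G,g_f\rangle$ proves (3). ∎

### Proof of Theorem 2

#### 1. Upper Bound

Kantorovich's inequality (Greub and Rheinboldt, 1959) states the following. If $T$ is self-adjoint with spectrum in $[l,\Lambda l]$, $l>0$, and $w$ is a unit vector, then $\langle w,Tw\rangle\langle w,T^{-1}w\rangle\le(1+\Lambda)^2/(4\Lambda)$.

Give $\mathcal H$ the inner product $\langle w,w'\rangle_0=\int_{\mathcal A} f_0^3ww'\,d\nu$. By (7), $\mathcal V(w)=\langle w,Tw\rangle_0$ for an operator $T$ with spectrum in $[(1-\kappa)l_1,l_2]$. The function $w_0=1/f_0$ is a unit vector, and $\langle w_0,w^*\rangle_0=\int_{\mathcal A} f_0^2/f^*\,d\nu\ge1$. Cauchy–Schwarz then gives $1\le\langle w_0,T^{-1}w_0\rangle_0V^*$. Multiply by $V(f_0)=\langle w_0,Tw_0\rangle_0$ and apply Kantorovich's inequality.

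#### 2. Sharpness

The case $\kappa=0$ is trivial, so let $\kappa\in(0,1)$. By (6), on a short enough interval around $\frac12$, logistic questions realize any $s>0$ together with $\mu=\sqrt{\kappa s}$. Let $p$ be uniform on such an interval, of length $2\ell$. Take $s=1$ on its left half and $s=\varepsilon^2$ on its right half.

As $\varepsilon\to0$, the variance of the cube-root rule tends to $\ell^2(2-\kappa)/4$. Compare the normalizer supported on this interval whose values on the two halves have ratio $1:\varepsilon/y$, where $y=\kappa/(2-\kappa)$. Its variance tends to

$$\ell^2\Big(\frac{1+y^2}2-\frac{\kappa(1+y)^2}4\Big)=\ell^2\,\frac{1-\kappa}{2-\kappa}.$$

The ratio of the two limits is $(2-\kappa)^2/(4(1-\kappa))$, as required. ∎

### Proof of Theorem 3

Steps 1–3 compare ONPO with any fixed weights. Steps 4–7 construct nearly optimal weights with a small penalty. Steps 8–9 prove the lower bounds. The constants $C$ and $C_h$ may change between lines.

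Write $\Psi(u)=\mathrm{Var}(u_ZD)$, and call $\sigma_k=\mathbb E[\|D\|^2\mathbf 1\{Z=k\}]$ the *energy* of cell $k$. We have $\|D\|\le1$, $\sum\sigma_k\le1$, $\sum v_k\le1$ and $W\ge1$.

#### 1. A Partition of the Cells

For the analysis, attach an independent uniform label to each observation. This lets us split the energy of a cell in any proportion.

Form a path that runs through cell $1$ in label order, then the segment $[x_1,x_2]$, then cell $2$, and so on, ending with $[x_M,\infty)$. Within a cell, energy accumulates and position is fixed. Along a segment, position advances and no energy accumulates. Extend each $u$ linearly between cells and constantly beyond $x_M$.

By continuity, we can cut off consecutive pieces $I$, until all cells are covered, whose length $\ell_I$ and energy $\sigma_I$ satisfy

$$\ell_I^2(1+n\sigma_I)=1.\tag{9}$$

Then $(1+n)^{-1/2}\le\ell_I\le1$ and $\sum\ell_I\le L+1\le2L$. Each piece has $n\sigma_I\ge1$ or $\ell_I\ge2^{-1/2}$, so there are at most $n+2\sqrt2L\le4n$ pieces. With $\eta_I=\ell_IW^2/n$, it follows that

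$$\sum_I\ell_I^{-2}\le5n,\qquad\sum_I\eta_I\le2/W.\tag{10}$$

For $E\subseteq I$, define the vector $N(E)=(\mathbb E_n-\mathbb E)[(\|D\|^2,D)\mathbf 1_E]$. Rosenthal's inequality for independent centered vectors in a Hilbert space (Pinelis, 1994) states that

$$\mathbb E\Big\|\sum_i Y_i\Big\|^9\le C\Big(\sum_i\mathbb E\|Y_i\|^2\Big)^{9/2}+C\sum_i\mathbb E\|Y_i\|^9 .$$

It gives $(\mathbb E\|N(E)\|^9)^{1/9}\le C\sqrt{1+n\sigma_I}/n=C/(n\ell_I)$. Let $I_{>x}$ be the part of $I$ at positions beyond $x$, and set

$$\zeta_I=n\ell_I\|N(I)\|+n\int\|N(I_{>x})\|\,dx,$$

integrating over the positions covered by $I$. Minkowski's inequality gives $\mathbb E\zeta_I^9\le C$.

#### 2. Uniform Deviation

For a Lipschitz function $\phi$ of position, integration by parts gives

$$\big\|(\mathbb E_n-\mathbb E)[\phi\cdot(\|D\|^2,D)\mathbf 1_I]\big\|\le\max\Big\{\sup_I|\phi|,\ \ell_I\sup_I|\phi'|\Big\}\frac{\zeta_I}{n\ell_I}.$$

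Let $u>0$ satisfy $A(u)\le1$, and write $\min_Iu=y_I\ell_IW$. Then $\ell_Iy_I\le1$ and $\max_Iu\le(y_I+1)\ell_IW$. Taking $\phi=u^2$ and $\phi=u$ yields

$$\big|(\mathbb E_n-\mathbb E)\|u_ZD\|^2\big|\le2\sum_I\eta_I(y_I+1)^2\zeta_I,$$

$$\Delta:=\|(\mathbb E_n-\mathbb E)[u_ZD]\|\le\frac Wn\sum_I(y_I+1)\zeta_I .$$

Jensen's inequality gives $\|\mathbb E_n[u_ZD]\|^3\le\hat Q(u)$. Therefore

$$\begin{aligned}\|\mathbb E_n[u_ZD]\|^2-\|\mathbb E[u_ZD]\|^2&\le2\hat Q^{1/3}\Delta\le\frac{\hat Q}{2W}+4W^{1/2}\Delta^{3/2}\\&\le\frac{\hat Q}{2W}+9\sum_I\eta_I\big((y_I+1)\zeta_I\big)^{3/2}.\end{aligned}$$

The second inequality follows by comparing $\hat Q^{2/3}$ with $4W\Delta$. The third uses (10) and Hölder's inequality in the form $(\sum z_I)^{3/2}\le(\sum\ell_I^{-2})^{1/2}\sum\ell_Iz_I^{3/2}$.

The empirical energy of $I$ is at least $\sigma_I-\zeta_I/(n\ell_I)$. By (9),

$$\frac{\hat Q}W\ge\sum_I\eta_I(1-\ell_I^2-\ell_I\zeta_I)y_I^3\ge\sum_I\eta_I\big(y_I^3-(1+\zeta_I)y_I^2\big).$$

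Combining these bounds, $\Psi(u)-\hat\Psi(u)-\hat Q(u)/W$ is at most

$$\sum_I\eta_I\Big[2(y_I+1)^2\zeta_I+9\big((y_I+1)\zeta_I\big)^{3/2}+\tfrac12(1+\zeta_I)y_I^2-\tfrac12y_I^3\Big].$$

The bracket is negative once $y_I\ge C(1+\zeta_I)$. The sum is thus at most $\Xi:=C\sum_I\eta_I(1+\zeta_I)^3$, which does not depend on $u$. By Minkowski's inequality and (10), $(\mathbb E\Xi^3)^{1/3}\le C/W$.

#### 3. Oracle Inequality

If $A(u)>1$, apply Step 2 to $u/A(u)$ and multiply by $A(u)^2$. Since $A^2\Xi\le A^3/W+W^2\Xi^3$, every $u>0$ satisfies

$$\Psi(u)\le\hat\Psi(u)+\frac{\hat Q(u)+A(u)^3}W+\Xi+W^2\Xi^3 .$$

Apply this to $\hat u$, and use its minimality and $\mathbb E\hat\Psi(u)\le\Psi(u)$. For every fixed feasible $u$,

$$\mathbb EV(\hat f)\le\Psi(u)+\frac{\sum_k\sigma_ku_k^3+A(u)^3+C}W.\tag{11}$$

#### 4. The Optimal Mean Gradient

We claim that $\|G\|\le6$. In (8), take $\phi$ to be the indicator of the cells $E=\{k:f^*(k)\ge e_k/2\}$. This set has $f^*$-mass at least $\frac12$, and $\|Y\|\le2$ on it. Hence

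$$V^*/2\le\mathbb E\big[\|Y\|\,\|Y-G\|\,\mathbf 1_E\big].$$

If $\|G\|>6$, the right side is at most $\frac2{\|G\|-2}V^*<V^*/2$, a contradiction.

Put $H=6h+1$ and $\lambda=V^*+1/W$. Since $u\equiv1$ is feasible, $V^*\le1$, so $1/W\le\lambda\le2$. Define

$$r_k=\langle\mathbb E[D\mathbf 1\{Z=k\}],G\rangle,\qquad t_k=\frac{r_k}{\sigma_k},\qquad c_k=\Big(\frac{\lambda v_k}{\sigma_k}\Big)^{1/3},$$

with $t_k=0$ and $c_k=\infty$ if $\sigma_k=0$. By (5), $|t_k|\le H$.

We will construct a sequence $\tilde c$ with

$$0<\tilde c\le c,\qquad A(\tilde c)\le1,\qquad\sum_{k:\,\tilde c_k<c_k}v_k\tilde c_k^{-3/2}\le CW^{-3/2},\tag{12}$$

and a sequence $\tilde t$ that is $2HW$-Lipschitz in position, with

$$|\tilde t_k|\le H,\qquad\sum_k\sigma_k|t_k-\tilde t_k|\le C_h/W.\tag{13}$$

In the finite model, take $\tilde c=\min(c,W)$ and $\tilde t=t$. Steps 5 and 6 treat the group model.

#### 5. Smoothing the Cube-Root Weights

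Fix a question with $0<p<1$; the others contribute nothing. Let $\gamma$ be the difference between the mean scores of its correct and incorrect outputs. Let $\tau_1,\tau_0\le1$ be the corresponding score variances. With $B_k=\binom mkp^k(1-p)^{m-k}$,

$$\sigma_k=\mathbb E_q[B_k\epsilon_k],\qquad r_k=\tfrac12\mathbb E_q[B_k\langle\gamma,G\rangle],\qquad\epsilon_k=\tfrac14\Big(\|\gamma\|^2+\frac{\tau_1}k+\frac{\tau_0}{m-k}\Big).\tag{14}$$

Here $\epsilon_k=\mathbb E[\|D\|^2|q,Z=k]\le1$. Since $X$ is not identically zero, all $\sigma_k$ are positive.

The sequence $\sigma_k/\binom mk$ is a mixture of log-convex sequences, so it is log-convex. The sequence $v_k$ is log-concave, and

$$\frac{\binom mk^2}{\binom m{k-1}\binom m{k+1}}=\Big(1+\frac1k\Big)\Big(1+\frac1{m-k}\Big)\le \exp(2/d_k).$$

It follows that

$$c_{k-1}c_{k+1}\le \exp(1/d_k)\,c_k^2\qquad(2\le k\le m-2).\tag{15}$$

Let $\delta=W/\sqrt m$ and

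$$\tilde c_k=\min_j\{\min(c_j,W)+\delta|k-j|\}.$$

The first two conditions of (12) hold, because every gap $x_{k+1}-x_k$ is at least $m^{-1/2}$.

Call $k$ a *ramp cell* if $\tilde c_k<\min(c_k,W)$. At such a cell, $y_k:=\delta/\tilde c_k<1$. One neighbor has value at most $\tilde c_k-\delta$, and any other neighbor has value at most $\tilde c_k+\delta$.

Let $\psi_k$ be $\log(\tilde c_{k+1}/\tilde c_k)$ clipped to $[-1,1]$, and consider $2\le k\le m-2$.

- At a ramp cell, $\psi_{k-1}-\psi_k\ge y_k-\log(1+y_k)\ge y_k^2/4$.
- At any other cell, $\tilde c_k$ equals $W$ or $c_k$. Then (15) also holds for $\tilde c$ at $k$, so $\psi_{k-1}-\psi_k\ge-1/d_k$.

Sum over the cells on one side of $m/2$ with $2^j\le d_k<2^{j+1}$, for $j\ge1$. The differences telescope to at most $2$, and $\sum1/d_k\le1$. The ramp cells in this range therefore satisfy $\sum y_k^2\le12$. By Hölder's inequality, they satisfy $\sum y_k^{3/2}\le C2^{j/4}$.

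Summing over $j$ and both sides, and adding the two end cells, gives $\sum_{\rm ramp}y_k^{3/2}\le Cm^{1/4}$. Since $v_k\le1/m$,

$$\sum_{\rm ramp}v_k\tilde c_k^{-3/2}\le Cm^{-3/4}\delta^{-3/2}=CW^{-3/2}.$$

Every other cell with $\tilde c_k<c_k$ has $\tilde c_k=W$. This proves (12).

#### 6. Smoothing the Mean Terms

Set $\tilde t_k=\min_j\{t_j+2HW|x_k-x_j|\}$. This sequence is $2HW$-Lipschitz, and $-H\le\tilde t_k\le t_k$. A minimizing $j$ has $|x_k-x_j|\le1/W$, and

$$\sigma_k|t_k-\tilde t_k|\le\sigma_k(t_k-t_j)\le|r_k-r_j|+H|\sigma_k-\sigma_j|.$$

Bound the right side by a sum over the edges $(i,i+1)$ between $j$ and $k$. An edge can be used by $k$ only if $\sqrt{d_i}\ge W$ and $|x_k-x_i|\le1/W$.

The sequence $\sqrt{d_k}$ is $1$-Lipschitz in position. Cells within $1/W$ of $x_i$ are therefore spaced at least $1/(2\sqrt{d_i})$ apart. So an edge that is used at all is used at most $1+4\sqrt{d_i}/W\le5\sqrt{d_i}/W$ times, and

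$$\sum_k\sigma_k|t_k-\tilde t_k|\le\frac5W\sum_{i=1}^{m-2}\sqrt{d_i}\,\big(|r_{i+1}-r_i|+H|\sigma_{i+1}-\sigma_i|\big).\tag{16}$$

Let $K\sim\mathrm{Bin}(m+1,p)$. Then

$$B_{i+1}-B_i=\mathbb P(K=i+1)\,\frac{(m+1)p-(i+1)}{(m+1)p(1-p)}.$$

At $K=i+1$, we have $d_i\le2K(m+1-K)/(m+1)$. The latter quantity has mean $2mp(1-p)$, and $\mathrm{Var}(K)=(m+1)p(1-p)$. Cauchy–Schwarz therefore gives $\sum_i\sqrt{d_i}\,|B_{i+1}-B_i|\le\sqrt2$.

Finally, $\epsilon_i\le1$, $|\epsilon_{i+1}-\epsilon_i|\le1/d_i$ and $|\langle\gamma,G\rangle|\le12$. By (14), the sum on the right of (16) is at most $6\sqrt2+(1+\sqrt2)H$. This proves (13).

#### 7. Nearly Optimal Weights

For $c>0$, let $\Phi(c,t)$ be the positive root $u$ of $u^3-tu^2=c^3$. Then $u>t$, $\Phi(c,0)=c$, and

$$\partial_t\Phi=\frac u{3u-2t}\in(0,1),\qquad\partial_c\Phi=\frac{3c^2}{u^2+2c^3/u}\in(0,1],$$

where the last bound is the AM–GM inequality.

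Put $\bar u_k=\Phi(\tilde c_k,\tilde t_k)$. The derivative bounds give $\bar u_k\le\tilde c_k+H$. Together with $\sigma_k\tilde c_k^3\le\lambda v_k$, they yield

$$A(\bar u)\le1+2H,\qquad\sum_k\sigma_k\bar u_k^3\le4\lambda+4H^3.\tag{17}$$

Also $(\tilde c_k/\bar u_k)^3\le1+H/\bar u_k$, so $1/\bar u_k\le2/\tilde c_k+\sqrt{2H}\,\tilde c_k^{-3/2}$. By (12) and Hölder's inequality,

$$\sum_{k:\,\tilde c_k<c_k}v_k/\bar u_k\le C_h/W.\tag{18}$$

Define $F_k(u;t)=\sigma_k(u^2-2tu)+2\lambda v_k/u$ and

$$\mathcal L(u)=\mathbb E\|u_ZD-G\|^2+2\lambda\Gamma(u)=\|G\|^2+\sum_kF_k(u_k;t_k).$$

Take $u_k=e_k/f^*(k)$, with $u_k\to\infty$ where $\sigma_k=0$. This shows that $\inf\mathcal L\le V^*+2\lambda\le3\lambda$.

Dropping the index $k$, we claim that

$$F(\bar u;t)\le\inf_uF(u;t)+2\sigma(t-\tilde t)^2+P,\qquad P=\frac{2\lambda v}{\bar u}\mathbf 1\{\tilde c<c\}.\tag{19}$$

This is immediate if $\sigma=0$. Otherwise, $u'=\Phi(c,t)$ minimizes $F(\cdot\,;t)$, and $u''=\Phi(c,\tilde t)$ minimizes $F(\cdot\,;\tilde t)$. Since $\tilde t<\bar u\le u''$,

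$$F(\bar u;\tilde t)\le F(u'';\tilde t)-\sigma(u''-\bar u)^2+P.$$

Strong convexity gives $F(u'';\tilde t)\le F(u';\tilde t)-\sigma(u'-u'')^2$. Changing $\tilde t$ back to $t$, we obtain

$$F(\bar u;t)-F(u';t)\le2\sigma(\tilde t-t)(\bar u-u')-\tfrac\sigma2(\bar u-u')^2+P\le2\sigma(t-\tilde t)^2+P.$$

This proves (19). Summing it and using (13) and (18) gives $\mathcal L(\bar u)\le3\lambda+C_h/W$.

Let $u^\circ=\Gamma(\bar u)\bar u$, so that $\Gamma(u^\circ)=1$. By the AM–GM inequality and $\lambda W\ge1$,

$$\Psi(u^\circ)\le\Gamma(\bar u)^2\,\mathbb E\|\bar u_ZD-G\|^2\le\frac{\mathcal L(\bar u)^3}{27\lambda^2}\le V^*+\frac{C_h}W.$$

Moreover, $\Gamma(\bar u)\le\mathcal L(\bar u)/(2\lambda)\le C_h$. By (17), both $A(u^\circ)$ and $\sum_k\sigma_k(u^\circ_k)^3$ are then at most $C_h$. Substituting $u^\circ$ into (11) proves both upper bounds.

#### 8. Reduction of the Lower Bounds to Testing

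We use logistic questions. For $\omega\in\{0,1\}^J$ with $J\le n$, draw a question as follows.

- With probability $\frac12$, draw $p$ from a fixed background law and set $\xi=\pm1$.
- For each $j$, with probability $\omega_j/(2n)$, set $p=p_j$ and $\xi=\pm1$.
- With the remaining probability, set $p=\frac12$ and $\xi=0$.

Then $|S|\le1$, $|X|\le1$ and $\mu=0$, so (5) holds for every $h$. Changing one bit of $\omega$ changes the law of the entire sample, including the questions themselves, by at most $\frac12$ in total variation.

Let $\varrho_k=\mathbb E[X^2\mathbf 1\{Z=k\}]$ and $T=\sum_k\varrho_k^{1/3}$. Let $M_0$ be the number of values of $Z$, and write $P_f$ for the measure $f\,d\nu$. By Theorem 1,

$$P_{f^*}(\{k\})=\varrho_k^{1/3}/T,\qquad V^*=T^3/M_0^2.$$

Hölder's inequality gives $T\le M_0^{2/3}$. The $\chi^2$ divergence dominates squared Hellinger distance. For disjoint sets of cells $E_j$, identity (3) therefore gives

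$$V(f)-V^*\ge2V^*\sum_j\Big(\sqrt{P_{f^*}(E_j)}-\sqrt{P_f(E_j)}\Big)^2.$$

Suppose that, for every $\omega$, we have $V^*\gtrsim1$ and

$$P_{f^*}(E_j)\ge4\eta\ \text{ if }\omega_j=1,\qquad P_{f^*}(E_j)\le\eta\ \text{ if }\omega_j=0.\tag{20}$$

Guess $\omega_j$ by comparing $P_{\hat f}(E_j)$ with $9\eta/4$. For uniform $\omega$, the total variation bound shows that the guess is wrong with probability at least $\frac14$. Each wrong guess contributes at least $\eta/4$ to the sum above. Hence $\mathcal R_n\gtrsim J\eta$.

#### 9. Hard Instances

*Finite model.* Take $X=S(R-p)$, and let $Z$ record which of $M$ equal bins of $[0,1]$ contains $p$. At least $\max(2,M/2)$ bins meet $(\frac14,\frac34)$. Choose $2J$ of them, with $J\ge M/6$, and a point of $(\frac14,\frac34)$ in each.

Let the background be uniform on $J$ of these points. The other points are the $p_j$, and their bins are the $E_j$. By (6), $\mathbb E[X^2|p,\xi\ne0]\ge\frac1{16}$ at each point. Thus $T\asymp M^{2/3}$ and $V^*\gtrsim1$. Condition (20) holds with $\eta\asymp n^{-1/3}M^{-2/3}$, so $\mathcal R_n\gtrsim(M/n)^{1/3}$.

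*Group model.* Let the background be uniform on $[\frac18,\frac14]$. For a constant $K_0\ge3$ chosen below, set

$$J=\Big\lfloor\frac{\sqrt m}{4K_0}\Big\rfloor,\qquad p_j=\frac12+\frac{jK_0}{\sqrt m},\qquad E_j=\{k:|k-mp_j|\le\sqrt m\}.$$

The sets $E_1,\dots,E_J$ are disjoint, and for large $m$ they lie in $[m/2,7m/8]$.

By Stirling's formula, $B_k\gtrsim m^{-1/2}$ when $p\in[\frac18,\frac34]$, $|k-mp|\le\sqrt m$ and $m$ is large. Integrating over the background gives $\varrho_k\gtrsim1/m$ for $k/m\in[\frac5{32},\frac7{32}]$. Hence $T\asymp m^{2/3}$ and $V^*\gtrsim1$.

If $\omega_j=1$, then $\varrho_k\gtrsim1/(n\sqrt m)$ on $E_j$, so $P_{f^*}(E_j)\gtrsim(mn)^{-1/3}$.

If $\omega_j=0$, then Hoeffding's inequality and $n\le e^{m/16}$ give

$$\sum_{k\in E_j}\varrho_k\le e^{-m/8}+\frac1n\sum_{i\ge1}e^{-2(K_0i-1)^2}\le\frac\varepsilon n,\qquad\varepsilon:=e^{-m/16}+\sum_{i\ge1}e^{-2(K_0i-1)^2}.$$

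Since $|E_j|\le3\sqrt m$, Hölder's inequality gives $P_{f^*}(E_j)\lesssim\varepsilon^{1/3}(mn)^{-1/3}$.

The implied constants in these bounds do not depend on $K_0$. Choose $K_0$, and then $m_0$, large enough that $J\ge1$ and (20) holds with $\eta\asymp(mn)^{-1/3}$. Step 8 now gives

$$\mathcal R_n\gtrsim\sqrt m\,(mn)^{-1/3}=m^{1/6}n^{-1/3}.\qquad∎$$
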